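\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{center}
{\LARGE \bf From Antipersistence to Persistence\\[2mm] in the Minority Game}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.6cm

{\noindent \large Abstract}
\vskip 0.4cm

We study the history distribution of the minority game with its original rules: $N$ agents, random binary strategies of memory $m$, one virtual point per correct forecast, and use of the best strategy. Let $\alpha=2^m/N$. For real histories we prove that the behaviour changes at $m=\log_2N+O(\log\log N)$, in the following sense. There is a constant $K$ such that, for large $m$ and with high probability, the distribution stays concentrated on $0$ and $1$ up to time $\alpha^{-1/3}2^m$ if $\alpha\le m^{-K}$, whereas its root mean square grows at least linearly between the times $2^m$ and $\alpha^{1/7}2^m$ if $\alpha\ge m^{K}$. For random histories we treat infinite times at fixed $\alpha$. The distribution is stationary for small $\alpha$, where we obtain the leading term of the variance, and non-stationary for large $\alpha$. With two strategies per agent it becomes flat as $N$ and $\alpha$ tend to infinity. The critical value of $\alpha$ is not determined.

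\section{Introduction}

In the minority game of Challet and Zhang \cite{CZ}, an odd number $N$ of agents repeatedly choose one of two sides, and those on the less crowded side win. The last $m$ winning sides form the history. A strategy is a table that names a side for each of the $P=2^m$ histories, and every agent receives $s$ strategies at random. A strategy gains a virtual point whenever it names the winning side. Each agent follows whichever of its strategies has the most virtual points, called its active strategy.

Simulations show a transition governed by $\alpha=P/N$ \cite{SMR}. For small $\alpha$ the game is antipersistent: a side that is ahead after a given history tends to lose when that history returns. For large $\alpha$ such leads persist. D'Hulst and Rodgers \cite{DR} described this through the history distribution, which records the sizes of the leads. They observed that it is concentrated on $0$ and $1$ at small $\alpha$, that it ceases to be stationary near $\alpha_c\simeq0.34$, and that it then flattens. They also proposed an approximate variance for small $\alpha$, and showed that the departure of a random population from uniformity matters there.

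Most of the theory concerns modified games. The real history is often replaced by a random one \cite{Cav}, and the point by a payoff linear in the imbalance between the sides. The replica and generating functional methods then give $\alpha_c=0.3374\ldots$ \cite{CMZ,HC}. Real histories are treated by non-rigorous methods in \cite{CM,Coo,JHJ}, and the original payoff at large $\alpha$ in \cite{GP}. The exact results that we know of for the original rules concern complete or very large populations \cite{ACGM,WW}. In particular, Acosta et al.\ \cite{ACGM} prove strict antipersistence when every pair of strategies is present, which takes about $2^{2P-1}$ agents.

The aim of this paper is to prove that the unmodified game changes its behaviour when $N$ is of the order of $P$, up to a power of $\log P$. The result covers times up to $\tau P$ for every fixed $\tau$, which is the usual thermodynamic limit, and somewhat longer times. For random histories we remove both the logarithms and the limit on time.

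\section{The history distribution}

Call the sides $\pm1$. The strategies $a_{ik}\in\{\pm1\}^P$, $i\le N$, $k\le s$, have independent uniform entries, and $s\ge2$ is fixed. Let $x_h(t)$ be the number of wins of side $+1$ minus the number of wins of side $-1$ following the history $h$, before time $t$. Thus $x(0)=0$, and a strategy $a$ has $(t+a\cdot x(t))/2$ virtual points. Agent $i$ activates a strategy maximizing $a_{ik}\cdot x(t)$, breaking ties uniformly at random. Let $A(t)\in\mathbb Z^P$ be the sum of the active strategies and $h_t$ the current history. Then
\begin{equation}
w_t=-\sgn A_{h_t}(t),\qquad x(t+1)=x(t)+w_t\delta_{h_t},
\label{rule}
\end{equation}
where $w_t$ is the winning side and $\delta_h$ is a coordinate vector. For \emph{real} histories, $h_0$ is arbitrary, and $h_{t+1}$ is obtained from $h_t$ by deleting the oldest bit and appending $w_t$. For \emph{random} histories, the $h_t$ are independent and uniform. The history distribution of \cite{DR} is
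\[
D_t(j)=\frac1P\,\#\{h:|x_h(t)|=j\}.
\]

Below, $c$, $C$ and implied constants are positive and depend only on $s$. The norm $\|\cdot\|$ is Euclidean.

\begin{theorem}[real histories]\label{real}
There is a constant $K$ such that the following holds for all $m\ge m_0(s)$ and all odd $N$.

(a) If $\alpha\le m^{-K}$, then with probability at least $1-1/P$,
\[
\sum_j j(j-1)D_t(j)\le\alpha^{1/7}\qquad\text{for all }t\le\alpha^{-1/3}P .
\]

(b) If $\alpha\ge m^{K}$, then with probability at least $1-1/P$,
\[
\sum_j j^2D_t(j)\ge c\,(t/P)^2\qquad\text{for all }P\le t\le\alpha^{1/7}P .
\]
For each $t_0\ge0$, the same holds with $\|x(t_0+t)-x(t_0)\|^2/P$ on the left.
\end{theorem}

If the winning side were chosen by a coin, the expected second moment of $D_t$ would be $t/P$. The two regimes lie on opposite sides of this diffusive law. As $t_0$ is arbitrary, (b) is not an effect of the initial condition.

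Let $\sigma^2$ be the long-time average of $A_{h_t}(t)^2/4$, which is the mean square deviation from $N/2$ of the number of agents on one side. Let $e_s$ be the expected maximum of $s$ independent standard Gaussian variables.

\begin{theorem}[random histories]\label{random}
There are $0<\alpha_0<\alpha_1$, depending only on $s$, with the following properties.

(a) If $\alpha\le\alpha_0$, then with probability at least $1-2e^{-P}$ over the strategies, the chain $x(t)$ is positive recurrent. The time average of $D_t$ converges almost surely to a law $D$ with $\sum_jj(j-1)D(j)=O(\sqrt\alpha)$, both $D(0)$ and $D(1)$ are $\frac12-O(\sqrt\alpha)$, and
\begin{equation}
\frac{\sigma^2}{N}=\frac{e_s^2}{4\alpha}\left(1+O\big(\sqrt\alpha+P^{-1/2}\big)\right).
\label{var}
\end{equation}

(b) If $\alpha\ge\alpha_1$, then with probability at least $1-e^{-cP}$ we have $\sum_jjD_t(j)\ge ct/P$ for all sufficiently large $t$.

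(c) Let $s=2$ and $\varepsilon>0$. If $N$ and $\alpha$ are large enough, then with probability at least $1-\varepsilon$, for all sufficiently large $t$,
\[
\sup_{0\le u\le1}\Big|\sum_{j\le ut/P}D_t(j)-u\Big|\le\varepsilon .
\]
\end{theorem}

For $s=2$ the leading term in (\ref{var}) is $1/(4\pi\alpha)$. This value was derived in \cite{ACGM} by assuming strict antipersistence. Part (c) is an exact form of the flattening observed in \cite{DR}.

We begin with two lemmas. The first concerns a single agent, with strategies $a_1,\dots,a_s$. Put $f(x)=\E\max_ka_k\cdot x$ and $\xi=(a_1-a_2)/2$. Let $|u|_{\mathbb T}$ be the distance from $u$ to $2\pi\mathbb Z$, and let $\rho(z)^2=\sum_h|z_h|_{\mathbb T}^2$. The characteristic function $\phi(z)=\E e^{i\xi\cdot z}=\prod_h\cos^2(z_h/2)$ is nonnegative and satisfies
\begin{equation}
1-\|z\|^2/4\le\phi(z)\le e^{-\rho(z)^2/4}.
\label{char}
\end{equation}
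For a set $W$ of histories, $x_W$ is the vector equal to $x$ on $W$ and to zero elsewhere.

\begin{lemma}\label{one}
For $x\ne0$ and every $W$,
\[
f(x)-f(x-x_W)\ge c\,\frac{\|x_W\|^2}{\|x\|},\qquad
\big|f(x)-e_s\|x\|\big|\le C\,\frac{\|x\|_3^3}{\|x\|^2}.
\]
\end{lemma}

\begin{proof}
Let $\|x\|=1$ and $x'=x-x_W$. Using (\ref{char}) for $\theta\le1$,
\[
\E|\xi\cdot x|-\E|\xi\cdot x'|
=\frac2\pi\int_0^\infty\phi(\theta x')\,\frac{1-\phi(\theta x_W)}{\theta^2}\,d\theta\ge c\|x_W\|^2 .
\]
With $\omega=(a_1+a_2)/2$ and $M=\max_{k\ge3}a_k\cdot x$ (equal to $-\infty$ if $s=2$), we have $\max_ka_k\cdot x=\max(\omega\cdot x+|\xi\cdot x|,M)$. Condition on the support of $\xi$, which makes $\xi$, $\omega$ and $M$ independent. The convex function $G(r)=\E\max(\omega\cdot x+r,M)$ has slope at least $\Pr(\omega\cdot x\ge0\ge M)\ge2^{1-s}$ for $r\ge0$. Hence $G(|q|)-2^{1-s}|q|$ is convex in $q$. Apply Jensen's inequality to the signs of $\xi$ in $W$, and then to the other signs in $W$. This gives $f(x)-f(x')\ge2^{1-s}(\E|\xi\cdot x|-\E|\xi\cdot x'|)$.

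By the $L^1$ Berry--Esseen theorem \cite{CGS}, each $a_k\cdot x$ can be coupled to a standard Gaussian with mean error at most $C\|x\|_3^3$. The second bound follows.
\end{proof}

Real histories walk on the de Bruijn graph \cite{CM}. Its vertices are the histories, and its $2P$ edges are the pairs $(h,w)$. A \emph{path} is any sequence $(h_t,w_t)$ that obeys the rule for real histories, whether or not a game produces it. Together with a starting vector, a path defines $x(t)$ by the second equation in (\ref{rule}). For a time interval $J$ put
\[
n_J=\sum_{t\in J}\delta_{h_t},\qquad y_J=\sum_{t\in J}w_t\delta_{h_t}.
\]
Then $|y_J|\le n_J$ coordinatewise, and $\|n_J\|^2$ is superadditive in $J$. The next lemma says that the sum $y_J$ cannot cancel much unless the path covers the graph evenly. We write $\wedge$ for the coordinatewise minimum and $\mathbf 1$ for the vector of ones.

\begin{lemma}\label{db}
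For every path and every interval $J$,
\begin{equation}
\big\|n_J-|J|\mathbf 1/P\big\|\le Cm\,(\|y_J\|+m).
\label{db1}
\end{equation}
If $|J|\le P/2$, then for every $\lambda>0$,
\begin{equation}
\|n_J\wedge\lambda\|\le Cm\,\big(\big\||y_J|\wedge\lambda\big\|+m\big).
\label{db2}
\end{equation}
\end{lemma}

\begin{proof}
Close the path by adding $m$ steps. This changes each norm by at most $2m$. Let $u(e)$ count the traversals of the edge $e$, and put $v=u\wedge\lambda$. Let $d_{\rm out}(h)$ be the absolute difference between the values of $v$ on the two edges leaving $h$, and define $d_{\rm in}(h)$ likewise. Clearly $d_{\rm out}\le|y|\wedge\lambda$.

Take $\Phi$ with $\Phi''=1$ on $[0,\lambda]$ and $\Phi''=0$ beyond. For $0\le p\le q$,
\[
\Phi(p)+\Phi(q)-2\Phi\Big(\frac{p+q}2\Big)=\int_p^q\min(z-p,q-z)\,\Phi''(z)\,dz
\]
lies between $\frac14$ and $\frac12$ times $(q\wedge\lambda-p\wedge\lambda)^2$. Apply this to the values of $u$ on the two edges leaving $h$, or on the two edges entering $h$, and sum over $h$. Both sums equal $\sum_e\Phi(u(e))-2\sum_h\Phi(n_h/2)$. Hence $\|d_{\rm in}\|^2\le2\|d_{\rm out}\|^2$.

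The number $(n_h/2)\wedge\lambda$ lies between the two values of $v$ in each pair. So the four values at $h$ differ by at most $d_{\rm in}(h)+d_{\rm out}(h)$. If $Sv(e)$ is the average of $v$ over the two edges that precede $e$, it follows that $\|v-Sv\|\le4\||y|\wedge\lambda\|$. The operator $S$ is a contraction, and $S^{m+1}v$ is the constant mean $\bar v$ of $v$. Therefore
\[
\|v-\bar v\|\le4(m+1)\big\||y|\wedge\lambda\big\| .
\]
The case $\lambda=\infty$ gives (\ref{db1}). If $|J|\le P/2$, then $v$ vanishes on at least half of the edges, so $\|v\|^2\le2\|v-\bar v\|^2$. This gives (\ref{db2}).
\end{proof}

\section{Before the transition}

In this section we prove Theorem \ref{real}(a), with $m$ large throughout. By Lemma \ref{one}, an average agent follows the side that is ahead, which makes that side lose. The difficulty is that the actual path depends on the actual agents. We therefore control all paths at once, as in description length arguments for adaptively chosen queries \cite{Dw}. For this we must bound how often an agent changes its active strategy along an arbitrary path. Its score differences are not random walks, because the path may return to the same histories many times.

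Fix a path on an interval $I$ with $|I|\le P/2$, and put $R=\|n_I\|$. For $1\le\ell\le R$, call a set $\cT\subset I$ \emph{$\ell$-separated} if $\|n_{[t,t')}\|\ge\ell$ for all $t<t'$ in $\cT$. We first show that the path cannot stay long near a subspace of low dimension, even modulo $2\pi$.

\begin{lemma}\label{geo}
Let $H$ be the real span of at most $m$ integer vectors with entries bounded by $P$, and put $\rho_H(z)=\inf_{v\in H}\rho(z-v)$. Let $\cT$ be $\ell$-separated and let $k\ge1$ be an integer. Suppose that
\[
\rho_H\big(\theta\,(x(t)-x(t'))/\ell\big)\le k\qquad\text{for all }t,t'\in\cT,\ |\theta|\le1 .
\]
Then $|\cT|\le2m^{17}kR/\ell$.
\end{lemma}

\begin{proof}
Put $\kappa=m^7k$. Call the $M=|\cT|-1$ intervals between consecutive times of $\cT$ pieces. It suffices to derive a contradiction from
\begin{equation}
M\ell\ge m^{10}\kappa R .
\label{contra}
\end{equation}
Since $R^2\ge M\ell^2$, this assumption gives $M\ge m^{20}\kappa^2$.

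\emph{Step 1: many intervals on which $y$ is spread out.} Group the pieces into blocks of $100\kappa^2$ consecutive pieces, the last block possibly shorter. Merge neighbouring blocks to form a binary tree of depth at most $m$. In all there are at most $M/(25\kappa^2)$ blocks. For a block $J$, let $S_J$ consist of its $\kappa^2$ most visited histories, and let $\tau_J$ be the norm of $n_J$ outside $S_J$.

Consider a piece and the chain of blocks containing it. Every history lies outside $S_J$ for the leaf $J$, or in $S_{J'}\setminus S_J$ for a block $J'$ of the chain with parent $J$, or in $S_J$ for the root $J$. Split the norm of the piece accordingly and sum over the pieces. By Cauchy--Schwarz, the first terms give at most $10\kappa\tau_J$ per leaf. Bound the other terms by $\ell^1$ norms, which add over pieces. They give at most $\kappa\tau_J$ for each child of $J$, and $\kappa R$ for the root. Hence
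\[
M\ell\le\kappa R+10\kappa\sum_J\tau_J .
\]
Blocks with $\tau_J<\kappa\ell$ contribute at most $0.4M\ell$ to the right side, and $\kappa R\le0.1M\ell$. So the remaining $\tau_J$ sum to at least $m^{10}R/20$. Sort these blocks by depth and by the dyadic size of $\tau_J$. We obtain $\Delta\ge\kappa\ell$ and $p$ disjoint blocks with $\tau_J\ge\Delta$, where $p\Delta\ge cm^8R$.

Put $\lambda=\Delta/\kappa\ge\ell$. Each of these blocks has $\|n_J\wedge\lambda\|\ge\Delta$: either $\kappa^2$ coordinates reach $\lambda$, or no coordinate outside $S_J$ is truncated. By (\ref{db2}), the vector $z_J=|y_J|\wedge\lambda$ has norm at least $c\Delta/m$.

\emph{Step 2: diagonal dominance.} Sample $d=m^3$ of the $p$ blocks independently and uniformly, and denote their vectors by $n_j,y_j,z_j$. Let
\[
G_j=\Big\{h:|y_j(h)|>2\sum_{l\ne j}|y_l(h)|\Big\}.
\]
Then $\sum_{h\notin G_j}z_j(h)^2\le2\sum_{l\ne j}z_j\cdot n_l$. As $\E n_l\le n_I/p$, the conditional mean of this sum given the $j$th block is at most $2d\|z_j\|R/p\le Cm^{-4}\|z_j\|^2$. By Markov's inequality, there is a sample for which every $G_j$ carries at least half of $\|z_j\|^2$. Fix it, and put $\mu_j(h)=\min(1,|y_j(h)|/\ell)\ge z_j(h)/\lambda$. Then
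\begin{equation}
\sum_{h\in G_j}\mu_j(h)^2\ge c\kappa^2/m^2=cm^{12}k^2 .
\label{mass}
\end{equation}

\emph{Step 3: a volume estimate.} Let $\theta$ be uniform on $[-1,1]^d$ and put $Y=\sum_j\theta_jy_j/\ell$. By hypothesis $\rho_H(Y)\le dk$. Reduce the coefficients of an element of $H$ modulo $2\pi$ and round them to multiples of $P^{-3}$. This shows that $H$ has a $\frac12$-net for $\rho$ with at most $e^{Cm^2}$ points. So for some $v$, we have $\rho(Y-v)\le2dk$ with probability at least $e^{-Cm^2}$.

For each $j$, choose a history $g_j\in G_j$ with probability proportional to $\mu_j^2$. Whenever $\rho(Y-v)\le2dk$, (\ref{mass}) bounds the mean of $\sum_j|Y(g_j)-v(g_j)|_{\mathbb T}^2/\mu_j(g_j)^2$ by $Cm^{-3}$. By Markov's inequality and Fubini's theorem, there is a fixed choice of the $g_j$ for which
\begin{equation}
|Y(g_j)-v(g_j)|_{\mathbb T}\le\mu_j(g_j)/m\qquad\text{for all }j
\label{small}
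\end{equation}
has probability at least $\frac12e^{-Cm^2}$.

Write $Y(g_j)=y_j(g_j)\theta_j'/\ell$. The matrix of the map $\theta\mapsto\theta'$ has unit diagonal, and its other entries have absolute row sums at most $\frac12$. Its eigenvalues have modulus at least $\frac12$, so $\theta'$ has density at most $1$, supported on $[-\frac32,\frac32]^d$. Condition (\ref{small}) confines each $\theta_j'$ to a set of length at most $C/m$. Its probability is therefore at most $(C/m)^{m^3}$, a contradiction.
\end{proof}

We now bound the time that a score difference spends near any value. The proof combines the moment method for local times with the Fourier approach to Littlewood--Offord estimates \cite{Hal}.

\begin{lemma}\label{loc}
Let $\cT$ be $\ell$-separated. With probability at least $1-P^{-12}$, no interval of length $\ell$ contains $\xi\cdot x(t)$ for more than $2m^{21}R/\ell$ times $t\in\cT$.
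\end{lemma}

\begin{proof}
The function $\psi(u)=\int_{-1}^1(1-|\theta|)e^{i\theta u}d\theta$ is nonnegative, and is at least $\frac12$ on $[-1,1]$. Fix $t_0\in\cT$, and put $z_t=(x(t)-x(t_0))/\ell$ and $X=\sum_{t\in\cT}\psi(\xi\cdot z_t)\ge1$.

Fix $t_1,\dots,t_j\in\cT$ with $0\le j<m$. Let $\Psi=\prod_{l\le j}\psi(\xi\cdot z_{t_l})$, and let $H$ be the span of the $z_{t_l}$. Put $G_t(\theta)=\rho_H(\theta z_t)$ and $B_t=\{\theta\in[-1,1]:G_t(\theta)\le m^2\}$. The number $\E[\Psi e^{i\theta\xi\cdot z_t}]$ is at most $\E\Psi$. It is also an average of values $\phi(\theta z_t+v)$ with $v\in H$. By (\ref{char}),
\begin{equation}
\E[\Psi\,\psi(\xi\cdot z_t)]\le|B_t|\,\E\Psi+e^{-m^4/4}.
\label{step}
\end{equation}

The function $G_t$ is continuous, even and subadditive. Let $k\ge1$ be an integer. If $G_t$ reaches $12km^2$ on $[-1,1]$, it takes the $4k+1$ values $0,3m^2,\dots,12km^2$ there. The translates of $B_t$ by the corresponding points are disjoint subsets of $[-2,2]$, so $|B_t|<1/k$. Hence the times with $|B_t|\ge1/k$ satisfy the hypothesis of Lemma \ref{geo}, with $24km^2$ in place of $k$. There are at most $48m^{19}kR/\ell$ of them. Summing over $k=1,2,4,\dots,P$ gives $\sum_t|B_t|\le Cm^{20}R/\ell$.

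Sum (\ref{step}) over $t_1,\dots,t_j,t$. By induction, $\E X^m\le(Cm^{20}R/\ell)^m$. So $X\le m^{21}R/\ell$ for every $t_0$, except with probability $P(C/m)^m\le P^{-12}$. If an interval of length $\ell$ contains $u$ of the values, then $X\ge u/2$ for some $t_0$.
\end{proof}

A \emph{weighted path} is a path with weights $\epsilon_t\in\{0,\pm1\}$. Call an agent \emph{regular} on it if, for every starting vector and every way of breaking ties, the sides $a(t)$ that the agent chooses along the path satisfy
\[
\Big|\sum_{t\in I}\epsilon_ta(t)\Big|\le m^{26}\|n_I\| .
\]

\begin{lemma}\label{reg}
On a fixed weighted path of length at most $P/2$, an agent is regular with probability at least $1-P^{-10}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, except with probability $4sP^2e^{-m^2/2}$, both $|a_k\cdot y_J|$ and $|\sum_{t\in J}\epsilon_ta_k(h_t)|$ are at most $m\|n_J\|$ for all $k$ and all intervals $J\subset I$.

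Bisect $I$ repeatedly, down to single steps. Call a node $J$ of this tree, with first time $t_J$, \emph{unsettled} if $|\frac12(a_k-a_l)\cdot x(t_J)|\le m\|n_J\|$ for some $k\ne l$. On any other node the active strategy is constant. Partition $I$ into the maximal nodes that are settled or are single steps. Each contributes at most $m\|n_J\|$, and each is the root or a child of an unsettled node. Thus
\[
\Big|\sum_{t\in I}\epsilon_ta(t)\Big|\le mR+2m\sum_{J\text{ unsettled}}\|n_J\| .
\]
Fix a depth and a power of two $\ell$. The nodes at that depth with $\ell\le\|n_J\|<2\ell$ have $\ell$-separated first times. Apply Lemma \ref{loc} to each pair of strategies. Whatever the starting vector, at most $Cm^{22}R/\ell$ of these nodes are unsettled. There are at most $m^2$ classes of nodes, so the right side is at most $Cm^{25}R$. The total probability of failure is at most $P^{-10}$.
\end{proof}

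\begin{proof}[Proof of Theorem \ref{real}(a)]
There are $P6^d$ weighted paths of length $d$. By Lemma \ref{reg} and the Chernoff bound, the following holds with probability at least $1-P^{-2}$. On each weighted path of length $d\le P/2$, the number of irregular agents is at most
\begin{equation}
2NP^{-10}+C(d+m).
\label{irr}
\end{equation}

Consider a weighted path on $I$, with $|I|\le P/2$, and an integer starting vector of squared norm at most $3P$. There are at most $e^{CP}$ such pairs. Let $Y_i$ be the smallest value of $\sum_t\epsilon_ta(t)$ that agent $i$ can produce by breaking ties. The $Y_i$ are independent, identically distributed and bounded by $P$. By Hoeffding's inequality, with probability at least $1-e^{-P}$ all the pairs satisfy
\[
\sum_{i\text{ regular}}Y_i\ge N\,\E Y_1-NP^{-9}-Cm^{26}R\sqrt{NP}.
\]
For an irregular agent, partition $I$ into the maximal nodes of the bisection tree on which that agent is regular. This is possible because every agent is regular on a single step. The agent is irregular on the parents of these nodes. The norms $\|n_J\|$ at depth $j$ sum to at most $2^{j/2}R$. So (\ref{irr}) gives
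\[
\sum_{i\text{ irregular}}|Y_i|\le Cm^{26}R\sum_{j\le m}2^{j/2}\big(NP^{-10}+P2^{-j}+m\big)\le Cm^{26}R\,(NP^{-9}+P).
\]
Together, with probability at least $1-1/P$, all the pairs satisfy
\begin{equation}
\frac1N\sum_iY_i\ge\E Y_1-Cm^{26}R\,(\sqrt\alpha+P^{-9}).
\label{unif}
\end{equation}

Now turn to the actual game. Put $\cE(x)=\sum_h|x_h|(|x_h|-1)$, so that
\begin{equation}
\|x\|^2\le2\cE(x)+P .
\label{norm}
\end{equation}
Call step $t$ \emph{persistent} if $w_tx_{h_t}(t)>0$. Such a step raises $\cE$ by $2|x_{h_t}(t)|$, and no other step raises it. Let $I$ be an interval of at most $P/2$ steps on which $\cE(x(t))\le P$. Then $\|x(t)\|^2\le3P$ on $I$, and $R\le Cm\sqrt P$ by (\ref{db1}).

Take $\epsilon_t=w_t$ at persistent steps and $\epsilon_t=0$ otherwise. By (\ref{rule}), $\sum_iY_i\le0$. In (\ref{unif}), $\E Y_1$ refers to an independent agent placed on this path. Any strategy $a$ that maximizes $a_k\cdot x$ satisfies
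\[
a(h)x_h\ge\max_ka_k\cdot x-\max_ka_k\cdot(x-x_h\delta_h).
\]
By Lemma \ref{one}, each persistent step therefore contributes at least $c|x_{h_t}(t)|/\sqrt P$ to $\E Y_1$. Hence
\[
\sum_{t\in I\text{ persistent}}2|x_{h_t}(t)|\le Cm^{27}P\,(\sqrt\alpha+P^{-9}).
\]
The left side is an integer and $Cm^{27}P^{-8}<\frac12$. So the left side is at most $m^{28}\sqrt\alpha\,P$. By induction on $t$,
\[
\cE(x(t))/P\le(1+2t/P)\,m^{28}\sqrt\alpha
\]
as long as the right side is at most $1$. For $t\le\alpha^{-1/3}P$ the right side is at most $3m^{28}\alpha^{1/6}$. This is at most $\alpha^{1/7}$ when $K$ is large.
\end{proof}

The proof applies to every rule for breaking ties.

\section{After the transition}

In this section we prove Theorem \ref{real}(b), again with $m$ and $K$ large. Let $\Omega=\sum_{i,k}a_{ik}$ and $b_h=\sgn\Omega_h$, where $\sgn0=0$. For a fixed choice of active strategies, $A_h$ and $A_h'=\Omega_h-A_h$ are independent and symmetric. Hence
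\begin{equation}
\gamma:=\E[b_h\sgn A_h]\ge\tfrac12\Pr(|A_h'|\le|A_h|)\ge c .
\label{gamma}
\end{equation}
The last bound holds because the probability is positive for each $N$ and has a positive limit. Thus the side $-b_h$ tends to win at a history on which the scores do not yet depend.

As in proofs of time--space tradeoffs \cite{BC}, we cut time into blocks and take a union bound over the scores at the start of a block. The main task is to deal with repeated visits within a block. Put
\[
\eta=\alpha^{-1/6},\qquad T=\lfloor\eta^4P\rfloor,\qquad Q=C_0Nm ,
\]
where $C_0$ is a large constant. Then $\eta T\ge\alpha^{1/6}N/2\ge m^{10}Q$. Call two histories \emph{siblings} if they differ only in their newest bit.

\begin{lemma}\label{map}
Let $g$ send each history independently to one of its two successors, chosen uniformly. With probability at least $1-3e^{-Q}$, the following holds. If $|V|\le T+1$, and $g(h)\in V$ for all but at most one $h\in V$, then $V$ contains at most $\eta T$ pairs of siblings.
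\end{lemma}

\begin{proof}
\emph{Cycles.} The de Bruijn graph has at most $2^l/l$ cycles of length $l$, each of which is a cycle of $g$ with probability $2^{-l}$. Summing over disjoint families of cycles, the number $r$ of cycles of $g$ satisfies $\E2^r\le\exp(\sum_{l\le P}1/l)\le eP$. So $r\le3Q$, except with probability $e^{-Q}$.

\emph{Preimages.} For a set $Z$, let $Z^*$ consist of the histories whose orbit meets $Z$ within $m$ steps. A subset of $Z^*$, followed to its first visits to $Z$, spans a forest. A given forest with $u$ edges occurs with probability at most $2^{-u}$. Expanding over subsets, $\E(1+\theta)^{|Z^*|}$ is therefore at most the same moment for $|Z|$ independent branching processes, with ${\rm Bin}(2,\frac12)$ offspring and $m$ generations. That moment is $(1+u_m)^{|Z|}$, where
\[
u_0=\theta,\qquad 1+u_{j+1}=(1+\theta)(1+u_j/2)^2 .
\]
For $\theta=1/(4(m+1)^2)$, induction gives $u_j\le2(j+1)\theta\le1$ for $j\le m$. Apply Markov's inequality and a union bound over $Z$. Except with probability $e^{-Q}$,
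\begin{equation}
|Z^*|\le Cm^2(m|Z|+Q)\qquad\text{for all }Z.
\label{pre}
\end{equation}

\emph{Witnesses.} Assume these two bounds, and suppose that $V$ contains more than $\eta T$ pairs. Take as roots the exceptional vertex, if there is one, and one vertex on each cycle in $V$. Then $V$ is a forest with at most $4Q$ roots. By (\ref{pre}), at most $Cm^3Q$ pairs have a member at depth at most $m$. Discard them.

To each remaining pair $\{v,v'\}$ attach the set $\{g^jv,g^jv':0\le j<m\}$. Choose a maximal family of pairs whose attached sets are disjoint, and let $Z$ be the union of these sets. Every remaining pair meets $Z^*$. By (\ref{pre}), the family contains at least $k=\lceil\eta T/m^5\rceil\ge m^5Q$ pairs. Mark $k$ of them, and keep only their orbits to the roots. We call this marked forest a witness.

We count the possible shapes of a witness. Suppressing the unmarked non-root vertices with one child leaves at most $5k$ vertices and $4k$ edges. There are $C^k$ such marked forests, at most $(CT/k)^{4k}$ choices of edge lengths, and at most $(2k)^k$ pairings of the marks.

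Fix a shape with $u$ edges. An embedding in the de Bruijn graph is specified by the histories at the roots and by the oldest bit of each of the $u$ other vertices. An injective embedding agrees with $g$ with probability $2^{-u}$. For $v$ and $v'$ to be siblings, the oldest bits of $g^jv$ and $g^jv'$ must agree for $0\le j\le m-2$. These $m-1$ equations are independent. Indeed, if $v$ and $v'$ have different depths, the system is triangular. If they have equal depths, the equations involve disjoint pairs of distinct vertices, since the orbits of siblings cannot merge in fewer than $m$ steps. Different marked pairs involve different bits. So at most a fraction $(2/P)^k$ of the $2^u$ choices is admissible, and the probability that a witness exists is at most
\[
P^{4Q}\big[C(T/k)^4\,k/P\big]^k\le P^{4Q}(Cm^{15}\eta)^k\le e^{-Q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}(b)]
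Break ties by sampling in advance an ordering of the strategies for each agent and each time, and condition on these orderings. Cut the time after $t_0$ into blocks of $T$ steps. We claim that, with probability at least $1-1/P$, each of the first $P^2$ blocks has the following property:
\begin{quote}
$(*)$ there is a set of at most $Cm\eta T$ exceptional histories such that $-w_tb_{h_t}$ has average at least $\gamma/2$ over the steps of the block taken at other histories.
\end{quote}

The course of a block depends on the past only through the first history and the differences between the scores $a_{ik}\cdot x$ of each agent, truncated at $\pm(2T+1)$. There are at most $P(4T+3)^{s^2N}$ possibilities. If $C_0$ is large, it suffices to show that $(*)$ fails with probability at most $4e^{-Q}$ when the first history and the initial scores are fixed, independently of the strategies.

In that case, reveal the entries $a_{ik}(h)$ only when $h$ is first visited. The active strategies are then determined by entries already revealed. Let $v_1,v_2,\dots$ be the histories at which steps are taken, in order of first visit. The winning side at the first visit to $v_j$ is uniform given the past. The value $X_j$ of $-w_tb_{h_t}$ at that visit is independent of the past, and has mean $\gamma$ by (\ref{gamma}). Using additional randomness, extend the $X_j$ to an independent sequence, and extend the first exits to a map $g$ distributed as in Lemma \ref{map}.

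Apply that lemma to the set of visited histories, including the one reached at the end. At most $2\eta T$ histories are left by two different edges. Counting edges, at most $2\eta T+1$ are entered by two different edges. Call these histories special, together with the first and the last. Declare $v_j$ exceptional if $v_j$ or $g(v_j)$ is special. For any other $j$, we have $g(v_j)=v_{j+1}$, and these two histories are visited equally often. So the rest of the list splits into at most $C\eta T$ intervals. On each interval the number of visits is constant, and every visit to $v_j$ contributes $X_j$.

Declare exceptional also the histories in those intervals on which the average of $X_j$ is below $\gamma/2$. There are at most $e^{Cm\eta T}$ possible families of intervals. By Hoeffding's inequality, a given family of total length $z$ has average below $\gamma/2$ with probability at most $e^{-\gamma^2z/8}$. So, except with probability $e^{-Q}$, we have added at most $Cm\eta T$ histories. This proves $(*)$.

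Let $J=[t_0,t_0+t)$ with $P\le t\le\alpha^{1/7}P$. Count all the steps of a final incomplete block as exceptional. The exceptional steps of $J$ then take place on at most $Cm\eta t\le P/m^3$ histories. If there are at most $\gamma t/8$ such steps, then $-b\cdot y_J\ge\gamma t/4$, and so $\|y_J\|\ge\gamma t/(4\sqrt P)$. Otherwise Cauchy--Schwarz gives $\|n_J\|\ge\gamma m^{3/2}t/(8\sqrt P)$, and (\ref{db1}) gives $\|y_J\|\ge t/\sqrt P$. In both cases $\|y_J\|^2/P\ge c(t/P)^2$.
\end{proof}

\section{Random histories}

Here $h_t$ is independent of $A(t)$, so the mean increment of $x$ is $-\sgn A(t)/P$. Estimates that hold for all choices of active strategies then control the game at all times.

\begin{proof}[Proof of Theorem \ref{random}(a)]
Let $F(x)=\sum_i\max_ka_{ik}\cdot x$. The process $F-Nf$ is positively homogeneous, and its increments have subgaussian norm at most $C\sqrt N\|x-x'\|$. By Dudley's inequality \cite[Theorem 8.1.6]{Ver}, such a process is bounded by $C\sqrt{NP}$ on the unit ball of $\mathbb R^P$, with probability at least $1-2e^{-P}$. So we may assume
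\begin{equation}
|F(x)-Nf(x)|\le C\sqrt\alpha\,N\|x\|\qquad\text{for all }x .
\label{dud}
\end{equation}
If $A$ is the sum of the active strategies at $x$, then $A\cdot x=F(x)$ and $A\cdot z\le F(z)$ for every $z$.

Let $W=\{h:x_hA_h<0\}$ be the set of histories at which a step would be persistent. Then $F(x-x_W)\ge A\cdot(x-x_W)\ge F(x)$. Lemma \ref{one} and (\ref{dud}) give
\[
\|x_W\|^2\le\varepsilon\|x\|^2,\qquad\varepsilon=C\sqrt\alpha .
\]
Choose $\alpha_0\le1$ so that $\varepsilon\le\frac18$, and let $V(x)=\frac13\sum_h(|x_h|^3-|x_h|)$. A step at a history with $|x_h|=j$ changes $V$ by $j(j+1)$ if $h\in W$, and by $-j(j-1)$ otherwise. By (\ref{norm}),
\begin{equation}
P\,\E[\Delta V\mid x,A]=-\cE(x)+2\|x_W\|^2\le-\tfrac12\cE(x)+2\varepsilon P .
\label{drift}
\end{equation}
If $x\ne0$, some nonzero coordinate lies outside $W$, so $0$ can be reached from every state. By Foster's criterion the chain is positive recurrent, with a unique stationary law. Summing (\ref{drift}) over time shows that $\E\,\cE\le4\varepsilon P$ under this law. The parities of the $x_h$ perform a simple random walk on the hypercube, so under the stationary law they are independent and uniform. The statements about $D$ follow by the ergodic theorem.

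We have $\sigma^2=\E\|A\|^2/(4P)$. For $x\ne0$ put $\hat x=x/\|x\|$ and $\zeta=\|\hat x\|_3^3+\sqrt\alpha$. By Lemma \ref{one} and (\ref{dud}), $A\cdot\hat x=N(e_s+O(\zeta))$. For a unit vector $u\perp x$, the same estimates give
\[
\sqrt\zeta\,A\cdot u\le F(\hat x+\sqrt\zeta\,u)-F(\hat x)\le CN\zeta .
\]
Hence $\|A\|^2=N^2(e_s^2+O(\zeta))$. This also holds at $x=0$ with $\zeta=1$, because $\|A\|\le F(A/\|A\|)\le CN$. Finally, $\|x\|_3^3\le C(P+\cE^{3/2})$, and at least $P/4$ coordinates are odd except with probability $e^{-cP}$. In that case $\|\hat x\|_3^3$, which never exceeds $1$, is at most $C(P^{-1/2}+\cE/P)$. Thus $\E\zeta\le C(P^{-1/2}+\sqrt\alpha)$, which proves (\ref{var}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}(b)]
By (\ref{gamma}) and Hoeffding's inequality, $b\cdot\sgn A\ge\gamma P/2$ for all $s^N$ choices of active strategies, except with probability $s^Ne^{-\gamma^2P/8}$. This probability is at most $e^{-cP}$ if $\alpha_1$ is large. Then $-b\cdot x(t)$ has bounded increments of conditional mean at least $\gamma/2$. The law of large numbers for martingales gives $\liminf_t\|x(t)\|_1/t\ge\gamma/2$.
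\end{proof}

For (c), we justify at large $\alpha$ the approximation used in \cite{CM,GP}, in which the changes of strategy add an independent Gaussian noise to $A_h$.

\begin{proof}[Proof of Theorem \ref{random}(c)]
Here $o(1)$ refers to $N,\alpha\to\infty$. Write $A=\Omega/2+\sum_i\chi_i\xi_i$, where $\xi_i=(a_{i1}-a_{i2})/2$ and $\chi\in\{\pm1\}^N$ records the active strategies. Put
\[
u(\chi)=\sgn A,\qquad v_h=\operatorname{erf}\Big(\frac{\Omega_h}{2\sqrt N}\Big),\qquad
d_i(\chi)=\frac{\sqrt N}{P}\,\xi_i\cdot u(\chi)-\frac{\chi_i}{\sqrt{2\pi}} .
\]
The two terms of $A_h$ are asymptotically independent Gaussians, each of variance $N/2$. In the limit, $v_h$ is therefore uniform on $[-1,1]$, and it is the conditional mean of $u_h$ given $\Omega_h$. With probability $1-o(1)$, the following hold for all $\chi,\chi',i,j$.
\begin{enumerate}
\item[(i)] The empirical law of the $v_h$ is within $o(1)$ of the uniform law.
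\item[(ii)] $P^{-1}(u(\chi)-v)\cdot(u(\chi')-v)=\frac2\pi\arcsin\frac{1+r}2-\frac13+o(1)$, where $r=\chi\cdot\chi'/N$.
\item[(iii)] $P^{-1}\xi_i\cdot\xi_j$ is $\frac12+o(1)$ if $i=j$, and $o(1)$ otherwise.
\item[(iv)] $N^{-1}\sum_id_i(\chi)^2=o(1)$.
\end{enumerate}
Indeed, all these quantities are built from averages over $P$ independent histories, and their means follow from the central limit theorem. Hoeffding's inequality gives (i)--(iii), with a union bound over $4^N$ pairs in (ii). For (iv), note that $\E[\xi_i(h)u_h]=\chi_i\E|A_h|/(2N)$, and that $u_h\sum_i\theta_i\xi_i(h)$ is uniformly subgaussian for unit vectors $\theta$. A union bound over $\chi$ and a net of $5^N$ vectors $\theta$ then gives $\|d-\E d\|\le C\sqrt{N/\alpha}$.

We show that most pairs of agents are uncorrelated in time. Put $z_i=\xi_i\cdot x/\sqrt N$, so that $\chi_iz_i\ge0$. Let $U\ge0$ be a function on $\mathbb R^2$ with bounded derivatives of orders one to three. For $i\ne j$, Taylor's formula and (iii) show that $N$ times the mean increment of $U(z_i,z_j)$ is $\cL U+O_U(|d_i|+|d_j|)+o(1)$, where
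\[
\cL=\tfrac14(\partial_1^2+\partial_2^2)-(2\pi)^{-1/2}(\chi_i\partial_1+\chi_j\partial_2).
\]
Let a bar denote the average over the times before $t$. As $U\ge0$, the law of large numbers for martingales gives, almost surely for all large $t$,
\begin{equation}
\overline{\cL U}\ge-C_U\big(\overline{|d_i|}+\overline{|d_j|}\big)-o(1).
\label{gen}
\end{equation}
By (iv), the right side is $o(1)$ for all but $o(N^2)$ pairs.

Consider the countable family of test functions $(M^2+z_1^2)^{1/2}$ and $(M^2+z_2^2)^{1/2}$ with $M\in\mathbb N$, and $\|\psi\|_\infty\pm\psi$ with $\psi$ in a countable $C^2$-dense subset of $C_c^\infty$. Suppose that probability measures $\nu_n$ on $\{(z,\chi)\in\mathbb R^2\times\{\pm1\}^2:\chi_1z_1,\chi_2z_2\ge0\}$ satisfy $\liminf\nu_n(\cL U)\ge0$ on this family. The first two kinds of function make $(\nu_n)$ tight. The third kind shows that any limit $\nu$ satisfies $\nu(\cL\psi)=0$. So the $z$-marginal of $\nu$ solves a stationary Fokker--Planck equation with constant nondegenerate diffusion and bounded measurable drift. A probability solution of such an equation has a density and is unique \cite[Chapters 1 and 4]{BKRS}. Hence $\chi=\sgn z$ almost surely, and the density is proportional to $\exp(-4(|z_1|+|z_2|)/\sqrt{2\pi})$. In particular $\nu_n(\chi_1\chi_2)\to0$.

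It follows that finitely many of the inequalities (\ref{gen}), with a small enough error, make $|\overline{\chi_i\chi_j}|$ as small as we wish. Thus $N^{-2}\sum_{i,j}(\overline{\chi_i\chi_j})^2=o(1)$ for all large $t$. This sum is the average of $r^2$ over two independent times before $t$. Averaging (ii) over the same times gives $\|\bar u-v\|^2=o(P)$. Finally $Px(t)/t+\bar u\to0$ almost surely, and (i) completes the proof.
\end{proof}

\section{Conclusions}

The history distribution locates the change of behaviour of the minority game without any modification of the rules. At times proportional to $2^m$, it is concentrated on $0$ and $1$ below a window of width $O(\log\log N)$ around $m=\log_2N$, and it spreads at least linearly above this window. Both proofs use the fact that a walk on the de Bruijn graph cannot dwell on a small set of histories without creating an asymmetry. For random histories, a stationary phase and a non-stationary phase exist at fixed $\alpha$, and the two shapes of the distribution reported in \cite{DR} are exact in the limits of Theorem \ref{random}.

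For real histories we have not proved stationarity or divergence at infinite times. Nor have we removed the factors $m^{\pm K}$, and $K$ is too large for a comparison with simulations. For either kind of history, it remains open whether the game with the original payoff has a single critical point, and whether that point is the value $0.3374\ldots$ of the linear theory.

\end{document}
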